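\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\sgn}{sgn}

\title{The critical velocity for the mean field approximation of\\ $N$-player stochastic games with separable costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the velocity bound $\theta$ may grow with the number of players $N$ if a mean field game (MFG) is to describe all exact closed-loop Nash equilibria. We consider finite-horizon games of fuel follower type with finitely many populations. Each player pays an even, uniformly convex cost of her own state, a fuel cost, and an additive monotone externality. We show that (i) for $1\le\theta\le cN^{1/6}$, every equilibrium is close to the MFG solution, with an error $O(\theta^2/N)$ in the costs; and (ii) for two populations that impose externalities only on each other, both exponents are sharp. In that game, when $\theta\ge N^a$ with $a>1/6$, every cost vector in a fixed neighborhood of the MFG cost is attained by an exact, path-dependent equilibrium. For one symmetric population the same failure occurs when $a>1/4$.
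\end{abstract}

\section{Introduction}

Mean field games (MFGs) were introduced in \cite{LL,HMC} as limits of stochastic games with many players. The limit can be justified in two directions. One may check that an MFG solution gives an approximate Nash equilibrium (NE) of the $N$-player game. Or one may show that \emph{every} NE of the $N$-player game is close to an MFG solution. The second direction makes the MFG a prediction of how the game is played. It is harder, since players who observe each other may reward and punish. For regular controls it was established in \cite{CDLL} through the master equation, and in \cite{Lacker} by compactness.

{\bf MFGs and controls of bounded velocity.}
Cao, Guo and Lee \cite{CGL} address the first direction for singular controls. They replace controls of finite variation by controls of velocity at most $\theta$, and obtain an $(\epsilon_N+\epsilon_\theta)$-NE from the MFG of bounded velocity. They leave the second direction open.

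Their error vanishes when $N$ and $\theta$ both tend to infinity, at any relative speed. For the second direction the relative speed should matter. The theorem of \cite{Lacker} needs a fixed compact set of actions, so that a deviation is hidden by the noise, and a fast control is easy to see. On the other hand, the horizon is finite, and backward induction suggests that threats cannot survive in an exact equilibrium. How large, then, may $\theta$ be?

{\bf Our work.}
We answer this question for games whose running costs separate into an even, uniformly convex private cost and a monotone externality. The MFG then has a unique solution, and its control is even an exact NE for all $N$ and $\theta$. Any failure of the approximation is due to the players' observation of each other.

Let $\Delta$ be the largest distance between an equilibrium cost and the cost under the MFG control, and let $\theta=N^a$. For two populations that affect only each other, we prove
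\[
\Delta=N^{2a-1+o(1)}\quad\text{if }0<a<\tfrac16,\qquad\qquad
\liminf_{N\to\infty}\Delta>0\quad\text{if }a>\tfrac16 .
\]
Thus the error jumps from about $N^{-2/3}$ to order at least one. The upper bound holds for any finite number of populations. For one symmetric population we prove failure when $a>1/4$; the range $1/6<a\le1/4$ remains open in that case.

The exponent has a heuristic explanation. Suppose the players move their intervention thresholds by $h\le1/\theta$. Each of them loses about $h^2$, and the externality changes by about $h$. To make the move optimal, each player needs a random reward of variance about $h^3/\theta^2$. If the rewards are paid through the future externality, their variances add up, so $Nh^3/\theta^2\lesssim h^2$. Collective rewards of size $\theta^2/N$ therefore sustain themselves. A player can also be policed by her \emph{own} future losses, once $h^3/\theta^2\ll h^4$, that is, once these losses exceed $\theta^{-4}$. The collective reward is then needed only as a backup for a few unlucky players, and the factor $N$ disappears. The second mechanism can start when $\theta^2/N$ reaches $\theta^{-4}$.

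{\bf Other related work.}
The single-player problem goes back to \cite{BSW,Karatzas}. For MFGs with singular controls see \cite{FH,GX}, and for the limit $\theta\to\infty$ at fixed $N$ with open-loop controls see \cite{DF}. In ergodic games, closed-loop equilibria need not converge to the MFG \cite{CR}; there the infinite horizon provides the time for punishment. The description of NEs by backward equations is due to \cite{HLP}; see \cite{HM} for bang-bang games and \cite{QZ} for sets of equilibrium values. A continuum of equilibria for certain terminal payoffs in a two-player quadratic game appears in \cite{Wang}.

Several ideas come from repeated games. Our upper bound uses the fact that few players can have much influence on one aggregate \cite{FLP,AS}; a recent information-theoretic form of this principle is in \cite{SW}. Our constructions use promised costs as a state variable \cite{APS,Sannikov}, transfers of continuation costs between players \cite{FLM}, and the amplification of a small late multiplicity of equilibria \cite{BK}. Here no such multiplicity is given in advance. It is created by an infinite sequence of shrinking stages.

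\section{Problem formulations and main results}

Fix $T>0$ and $x_0\in\R$. Let $X=(X^1,\dots,X^N)$ be the coordinate process on $C([0,T],\R^N)$. Its filtration is completed under the Wiener measure started from $x_0\one$, where $\one=(1,\dots,1)$. We write $e_j$ for the unit vectors, $\one_I=\sum_{j\in I}e_j$, $\E_t$ for conditional expectation, $\mathcal H$ for relative entropy, and $\mathcal W_1$ for the Wasserstein distance. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\theta$. The notation $y\asymp z$ means $cz\le y\le Cz$.

\subsection{The $N$-player game and the MFG}

{\bf $N$-player game of bounded velocity.}
A strategy is a progressively measurable process $\alpha^i$ with values in $[-\theta,\theta]$. In the notation of \cite{CGL}, $\alpha^i=\dot\xi^{i+}-\dot\xi^{i-}$. By Girsanov's theorem, a profile $\alpha$ determines a law $P^\alpha$, equivalent to the Wiener measure, under which
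\[
dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad X^i_0=x_0,
\]
with independent Brownian motions $W^i$. Player $i$ minimizes
\begin{equation}\label{NBD}\tag{N-BD}
J^i(\alpha)=\E\int_0^T\Big(f(X^i_t)+\frac1N\sum_{j}K_{ij}\,g(X^j_t)+\gamma|\alpha^i_t|\Big)dt .
\end{equation}
Here $\gamma>0$, and $K$ is a matrix with zero diagonal, whose $j$th column is denoted by $K_j$.

\begin{definition}[Closed-loop NE]
A profile $\alpha$ is an NE of \eqref{NBD} if $J^i(\alpha)\le J^i(\alpha',\alpha^{-i})$ for every $i$ and every strategy $\alpha'$.
\end{definition}

Two examples are of special interest. In the \emph{symmetric game}, $K_{ij}=1$ for all $i\ne j$. Apart from the term $j=i$, this has the form of the game in \cite{CGL} with $b_0=0$ and $f_0(x,y)=f(x)+g(y)$. In the \emph{two-population game}, the players form two groups whose sizes differ by at most one; $K_{ij}=1$ if $i$ and $j$ are in different groups, and $K_{ij}=0$ otherwise.

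{\bf MFG of bounded velocity.}
In the MFG, the averages of $g$ over the populations are replaced by integrals against given flows of measures, which must equal the laws of the optimal states. These integrals do not depend on the representative player's control. Whatever the flows, she therefore solves
\begin{equation}\label{MFG}\tag{MFG-BD}
v(t,x)=\inf_{|\alpha|\le\theta}\E\int_t^T\big(f(X_r)+\gamma|\alpha_r|\big)dr,\qquad dX_r=\alpha_r\,dr+dW_r,\quad X_t=x .
\end{equation}
Under the assumptions below, this problem has a unique optimal control $\varphi(t,X_t)$. Let $\mu_\theta$ be the law of the optimal path from $(0,x_0)$, with marginals $\mu_{t,\theta}$. This is the unique MFG solution. Put
\[
w(t,x)=\E_{t,x}\int_t^Tg(X_r)\,dr\ \text{ under }\varphi,\qquad
V^i=v(0,x_0)+\frac1N\sum_jK_{ij}\,w(0,x_0).
\]
Thus $V$ is the cost vector when all players use the MFG control. Finally, $\mu^N=\frac1N\sum_i\delta_{X^i}$.

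\subsection{Main results}

We make the following assumptions.
\begin{itemize}
\item[(A1).] $f$ is smooth and even, its derivatives of order at least two are bounded, and $\inf f''>0$.
\item[(A2).] $g$ is smooth, its derivatives of order at least one are bounded, and $\inf g'>0$.
\item[(A3).] The players are divided into at most $n_0$ populations, with $n_0$ fixed. For $i\ne j$, the entry $K_{ij}\in[-1,1]$ depends only on the populations of $i$ and $j$.
\end{itemize}
The basic example is $f(x)=x^2$ and $g(x)=x$.

\begin{mainthm}
Assume \emph{(A1)--(A3)}.
\begin{itemize}
\item[a).] There are $c,C>0$ such that, if $1\le\theta\le cN^{1/6}$, every NE $\alpha$ satisfies
\[
\max_i|J^i(\alpha)-V^i|\le C\frac{\theta^2}{N},\qquad \mathcal H(P^\alpha\,|\,\mu_\theta^{\otimes N})\le C\theta^4 .
\]
In particular, $\E|\int\phi\,d(\mu^N-\mu_\theta)|^2\le C\theta^4/N$ for every measurable $\phi$ with $|\phi|\le1$.
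\item[b).] Consider the two-population game with $\theta=N^a$, $0<a<1/6$, and let $\epsilon>0$. For all large $N$ there is an NE with $J^i=V^i-\theta^2N^{-1-\epsilon}$ for every $i$.
\item[c).] Consider the two-population game with $a>1/6$, or the symmetric game with $a>1/4$. There is $c>0$ such that, for all large $N$ and all $\theta\ge N^a$, every vector of $V+[-c,c]^N$ is the cost vector of an NE. Some of these NEs satisfy
\[
\E\int_0^T\mathcal W_1(\mu^N_t,\mu_{t,\theta})\,dt\ge c/\sup g' .
\]
\end{itemize}
\end{mainthm}

\section{Derivation of the Main Theorem}

We first study the control problem uniformly in $\theta$. We then describe all NEs by one equation, and construct solutions of that equation over one stage. The last subsection combines these results.

\subsection{Control problem}

By \cite[Chapter VI]{FR}, $v$ is the classical solution, of polynomial growth, of
\[
v_t+\tfrac12v_{xx}-\theta(|v_x|-\gamma)^++f=0,\qquad v(T,\cdot)=0 .
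\]
It is even, and it is convex in $x$ because the problem is convex. Write
\[
p=v_x,\qquad q=v_{xx},\qquad \tau=T-t,\qquad m=\big||p|-\gamma\big|,\qquad \varphi=-\theta\sgn(p)1_{\{|p|>\gamma\}} .
\]
We call $m$ the \emph{margin}. Let $\cL=\partial_t+\frac12\partial_{xx}+\varphi\partial_x$. Then $\cL w=-g$, and differentiating the equation for $v$ gives $\cL p=-f'$ and $\cL v_t=0$. These functions have locally $L^r$ parabolic second derivatives for every $r<\infty$. In particular, $p$ is $C^1$ and $w_x$ is continuous.

\begin{proposition}\label{control}
Let $\theta\ge1$. There is a nondecreasing $C^1$ function $b(t)\asymp1/\tau$ with $p(t,b(t))=\gamma$. With $s=b(t)-|x|$, the following hold.
\begin{itemize}
\item[(i)] $0\le q\le C\tau$ and $w_x\asymp q$.
\item[(ii)] If $|x|\ge b/2$, then $q\asymp\min\{\tau,\,|x|(\theta^{-1}+s^+)\}$ and $m\asymp|s|q$. If $|x|\le b/2$, then $m\ge c$.
\item[(iii)] $b'\le C$ on $[0,T/2]$.
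\end{itemize}
\end{proposition}

\begin{proof}
Start two optimal paths $X,X'$ from $x<x'$ at time $t$, with the same noise. Since $\varphi$ is nonincreasing in $x$, the difference $Y=X'-X$ is nonnegative and nonincreasing. From $p=\E\int f'(X)$ and $w=\E\int g(X)$ we get
\[
p(t,x')-p(t,x)\asymp\E\int_t^TY_r\,dr\asymp w(t,x')-w(t,x).
\]
This proves (i). Next, $-v_t=\E f(X_T)$ is nondecreasing in $|x|$, by comparison for $|X|$. So $p_t\le0$ for $x\ge0$, and $b(t)=\sup\{x:p(t,x)\le\gamma\}$ is nondecreasing. By (i), $b\ge c/\tau$. Moreover,
\begin{equation}\label{vt}
|v_t(t,x')-v_t(t,x)|\le C\,\E\big[(1+|X_T|+|X'_T|)Y_T\big].
\end{equation}
Since $Y_T^2\le(x'-x)\tau^{-1}\int_t^TY$, the Cauchy--Schwarz inequality gives $|p_t|\le C(1+|x|)\sqrt{q/\tau}$.

Let $x_*=\frac12\inf b\ge c$. On $x\ge x_*$ we have
\begin{equation}\label{ode}
\tfrac12q_x=\theta q1_{\{x>b\}}-(f'+p_t),\qquad |f'+p_t|\le Cx,\qquad f'+p_t\ge cx\ \text{ wherever }q\le c_1\tau,
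\end{equation}
for a small constant $c_1$. If $q\le c_1\tau$ at a point of $[x_*,b]$, then $q_x\le-c$ from there to $b$. As $q\ge0$, that point is within distance $C$ of $b$. Hence $\gamma\ge c_1\tau(b-C)$, and $b\asymp1/\tau$.

On $x\ge b$, integrating \eqref{ode} from infinity gives $q\le Cx/\theta$. If $q<\min(c_1\tau,cx/2\theta)$ at such a point, then $q_x\le-c$ to its right, which contradicts $q\ge0$. This gives the estimate for $q$ on $x\ge b$. Integrating \eqref{ode} leftward from $b$ gives it on $[b/2,b]$. One more integration gives the estimates for $m$. The implicit function theorem shows that $b$ is $C^1$, with $b'=-p_t/q$.

For (iii), let $t\le T/2$, $B=b(3T/4)+1$, and $|x|,|x'|\le B$. For $r\le3T/4$, comparison with reflected Brownian motion of drift $-\theta$ gives $\E(|X_r|-B)^+\le1/\theta$. Also $\E_r|X_T|\le|X_r|+C$ and $Y_T\le Y_r\le x'-x$. The right side of \eqref{vt} is therefore at most $C\E Y_r+C(x'-x)/\theta$. Averaging over $r\in[t,3T/4]$ gives $|p_t|\le C(q+1/\theta)$, which is at most $Cq$ at $x=b$.
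\end{proof}

Consider now any control $\alpha=\varphi+\beta$. By It\^o's formula, its cost exceeds $v$ by $\E\int\rho$, where
\begin{equation}\label{rho}
\rho=\beta p+\gamma(|\alpha|-|\varphi|)\ge0 .
\end{equation}
Off the curves $x=\pm b$, $\rho>0$ unless $\beta=0$. This proves that $\varphi$ is the unique optimal control.

The next lemma measures the incentive $\zeta$ that a player needs before she departs from $\varphi$.

\begin{lemma}\label{occupation}
Suppose that $\E_r\int_r^T1_{\{\beta\ne0\}}\le\theta^{-2}$ for all $r\ge t$, and that $|\zeta|\ge m$ whenever $\beta\ne0$. Then, for every $h>0$,
\[
\E_t\int_t^T(1+\theta q)1_{\{\beta\ne0\}}\,dr\le Ch+\frac{\theta^2}{h^2}\,\E_t\int_t^T\zeta^2\,dr .
\]
\end{lemma}

\begin{proof}
The left side is at most $C/\theta$, so we may take $h\le c/\theta$ with $c$ small. Outside $A=\{\theta^2m^2\le(1+\theta q)h^2\}$, the integrand on the left is at most $\theta^2\zeta^2/h^2$. It remains to bound $\E_t\int(1+\theta q)1_A$ by $Ch$. On $A$ we have $|x|\ge b/2$. We treat $x>0$, the other side being symmetric. Divide time into windows $T-r\in[\tau/2,\tau]$, with $\tau=2^{-k}T$. Fix a small $c_0$. The next two estimates hold from any stopping time in a window.

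Step 1. Suppose $\tau\ge c_0/\theta$. On $A$, Proposition \ref{control} gives $\theta q\ge c$ and $s^2\le Ch^2/(\theta q)$. Hence $|s|\le1/\theta$ there, and
\[
1+\theta q\asymp\kappa:=\min(\theta\tau,1/\tau),\qquad |s|\le h':=Ch/\sqrt\kappa\le C\sqrt\tau .
\]
Choose $\chi$ so that $\chi'$ vanishes on $(-\infty,-h']$, rises with slope one up to $h'$, and then falls linearly to zero over a length $c\sqrt\tau$. On the support of $\chi'(b-x)$ we have $x>0$, so the drift of $b-X$ is at least $-|\beta|$. It\^o's formula for $\chi(b-X)$ bounds the expected time in $\{|b-X|\le h'\}$ during the window by $Ch'(\sqrt\tau+h'+\E\int|\beta|)$. Since $\E\int|\beta|\le2/\theta\le C\sqrt\tau$, the window contributes at most $Ch\sqrt{\kappa\tau}\le Ch$.

Step 2. Suppose $\tau<c_0/\theta$. Now $q\asymp\tau$ on $x\ge b/2$, and $\theta q\le C$. So $A\subset\{m\le\eta\}$ with $\eta=Ch/\theta$. The process $U=\gamma-p(r,X_r)$ satisfies $dU=(f'-q\beta)\,dr-q\,dW$, and its drift is at least $c/\tau$ when $U\le\gamma/2$. Choose $\chi$ so that $\chi'$ vanishes on $(-\infty,-2\eta]$, rises linearly to $1$ at $\eta$, and
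\[
\chi'(u)=\big((1+\tau^3)e^{-(u-\eta)/(C_1\tau^3)}-\tau^3\big)^+\quad\text{for }u\ge\eta .
\]
Take $C_1$ large and then $c_0$ small. Then $\chi'$ is supported in $u\le\gamma/2$, and the oscillation of $\chi$ is at most $C(\eta+\tau^3)$. The drift of $\chi(U)$ is at least $c(\tau^{-1}+\tau^2/\eta)$ on $\{|U|\le\eta\}$, and at least $-C\tau^2$ everywhere. The window therefore contributes at most $C(\eta+\tau^3)/(\tau^{-1}+\tau^2/\eta)=C\eta\tau$. These terms sum to at most $Ch$.

Step 3. It remains to count the windows of Step 1 in which $A$ is visited. Suppose the first visit is in window $k$, so that $|X|\le C2^k$ at that time. Since $\varphi$ points toward the origin and $\E\int|\beta|\le2$, the later supremum of $|X|$ has conditional mean at most $C2^k$. A visit in window $k+l$ requires $|X|\ge c2^{k+l}$, so it has conditional probability at most $C2^{-l}$. The expected number of such windows is thus bounded.
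\end{proof}

\subsection{Game (N-BD)}

Fix a profile $\alpha$. A superscript $j$ on $p,q,m,w_x,\varphi$ means evaluation at $(t,X^j_t)$. Let $\beta^j=\alpha^j-\varphi^j$, and define $\rho^j$ by \eqref{rho}. By It\^o's formula, the continuation cost of player $i$ is
\[
v(t,X^i_t)+\frac1N\sum_jK_{ij}w(t,X^j_t)+D^i_t,\qquad 
D^i_t=\E_t\int_t^T\Big(\rho^i+\frac1N\sum_jK_{ij}\beta^jw_x^j\Big)dr .
\]
We call the vector $D$ the \emph{debt}. Martingale representation gives $\R^N$-valued processes $\zeta_j$ with
\begin{equation}\label{debt}
dD=-\sum_j\Big(\rho^je_j+\frac1N\beta^jw^j_xK_j\Big)dt+\sum_j\zeta_j\,dW^j,\qquad D_T=0 .
\end{equation}
The following characterization is standard \cite{HLP,QZ}.

\begin{lemma}\label{char}
The profile $\alpha$ is an NE if and only if, for each $j$ and almost everywhere,
\begin{equation}\label{IC}
\alpha^j\ \text{ minimizes }\ y\mapsto y(p^j+\zeta^j_j)+\gamma|y|\ \text{ over }[-\theta,\theta].
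\end{equation}
In that case $J(\alpha)=V+D_0$, $\rho^j\le|\beta^j||\zeta^j_j|$, and $|\zeta^j_j|\ge m^j$ whenever $\beta^j\ne0$.
\end{lemma}

\begin{proof}
As $K_{jj}=0$, the $W^j$-integrand of the continuation cost of player $j$ is $p^j+\zeta^j_j$. By Girsanov's theorem, a deviation to $\alpha'$ changes her cost by the expectation, under the new law, of
\[
\int_0^T\big((\alpha'-\alpha^j)(p^j+\zeta^j_j)+\gamma(|\alpha'|-|\alpha^j|)\big)dt .
\]
All the laws are equivalent, which proves the equivalence. The last two assertions follow by comparing $\alpha^j$ with $\varphi^j$ in \eqref{IC}.
\end{proof}

\subsection{Postponing a debt}

To construct NEs we solve \eqref{debt}--\eqref{IC} forward in time from a chosen $D_0$, and drive the debt to zero. In this subsection the game is symmetric or has two populations, $a>0$ is fixed, $N$ is large, and
\[
\theta\ge\vartheta:=N^a .
\]
Let $t_n=\frac T2(1-\frac1n)$ and $B_n=2n\sqrt\theta$. \emph{Stage} $n$ is the interval $[t_n,t_{n+1}]$.

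\begin{definition}
For $S,S'\subset\R^N$, we write $S\to S'$ in stage $n$ if the following holds. Whenever $D_{t_n}\in S$ and $\max_j|X^j_{t_n}|\le B_n$, the differential equation in \eqref{debt} and condition \eqref{IC} have an adapted solution on the stage, such that almost surely $D_{t_{n+1}}\in S'$, and $D_{t_{n+1}}=0$ unless $\max_j|X^j_{t_{n+1}}|\le B_{n+1}$.
\end{definition}

We use debts that can be settled through the externality, and debts that can be settled by wasting fuel:
\[
\cP(z)=\{N^{-1}Ku:|u|_\infty\le z\},\qquad
\cB(\omega,k)=\{R\in[0,\omega]^N:\text{at most $k$ entries are nonzero}\}.
\]
Put $\cB(\omega)=[0,\omega]^N$ and $\cS(\delta)=\cP(\delta)+\cB(\delta^2)$. The set $\cP(3)$ contains $\one$, and in the two-population game it contains $\one_I$ for each population $I$. Hence
\begin{equation}\label{cube}
[-z,z]^N\subset\cP(3z)+\cB(2z).
\end{equation}
A debt is always carried together with its decomposition into such parts.

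Fix $\delta\le\delta_0$, where $\delta_0$ is a small constant, and set
\[
L=\log(1/\delta),\quad\lambda=L^{3/5},\quad\nu=\min(\lambda,\lambda^2/\theta),\quad\Gamma=e^{L^{0.96}},\quad\Lambda=e^{L^{0.99}} .
\]
We consider stages $n\le L^{1/20}$. Any fixed power of $\Gamma$ is at most $\Lambda$, and $\Lambda=\delta^{-o(1)}$. Note also that $\nu\sqrt\theta\le\lambda^{3/2}$ and $\theta\nu+\nu^2/2\ge\lambda^2/2$. All debts below stay in $[-\sqrt\delta,\sqrt\delta]^N$. Unless stated otherwise, a player uses $\varphi$.

{\bf Forgiving a debt.}
A debt that cannot be collected must be forgiven. We do so by multiplying it by a nonnegative martingale that starts at one and vanishes on the bad event. Two such martingales are used repeatedly.

First, let $B\ge\sqrt\theta$. Let $\chi$ be even and $C^1$, equal to $1$ on $[-B,B]$, with
\[
\chi'(B+y)=-A(e^{2\theta\min(y,1)}-1)\quad(y\ge0),
\]
where $A$ is chosen so that $\chi(B+\sqrt\theta)=0$. Then $|\chi'|\le C/\sqrt\theta$ and $\cL\chi\ge-e^{-\theta}\chi$, for $t\le T/2$ and $|x|<B+\sqrt\theta$. Starting at a time when all $|X^j|\le B$, put
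\[
\pi^B=\prod_j\chi(X^j)\exp\Big(-\int\frac{\cL\chi}{\chi}(X^j)\,dt\Big),
\]
stopped at zero. No construction below departs from $\varphi$ in $\{|x|\ge B\}$. So $\pi^B$ is a martingale bounded by $\exp(NTe^{-\theta})\le2$. Its $W^j$-integrand is supported in $\{|X^j|\ge B\}$, has the sign opposite to $X^j$, and is at most $C/\sqrt\theta$ in size. In that region $m\ge c/\sqrt\theta$. Hence multiplying a small debt by $\pi^B$ does not disturb \eqref{IC}.

In each construction, all activity stops when some $|X^j|$ reaches $B_n+\sqrt\theta$, because $\pi^{B_n}$ vanishes then. From that time on, we multiply the whole remaining debt by $\pi^{B_n+\sqrt\theta}$. This costs a factor of at most two and ensures the condition at $t_{n+1}$. For the same reason, any additional small debt can be carried through a stage at the cost of a factor two. We do this without further comment.

Second, for a continuous martingale $M$ starting at zero and $A>0$, put
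\[
\pi[M,A]=1-\frac{M^2-\langle M\rangle}{A^2},\qquad\text{stopped on leaving }(0,2).
\]
If $\langle M\rangle<A^2$, this martingale never reaches $2$, and $|M|\le2A$ until it reaches $0$. During that time its integrand is at most $4/A$ times that of $M$.

{\bf Tasks.}
A player settles a debt by taking a prescribed action in a zone $Z$ of positions. A \emph{task} consists of $Z$, the action, a larger zone $Z'$, a constant $H$, and a function $\Psi(t,x)$. We require that $\psi=\exp(\Psi-\lambda^2(t-t_n)/4)$ satisfy
\begin{equation}\label{barrier}
\big(\partial_t+\tfrac12\partial_{xx}+\alpha\partial_x\big)\psi\ge\big(\Psi_x^21_{Z'}-H1_Z\big)\psi
\end{equation}
as measures, where $\alpha$ is the action in $Z$ and $\alpha=\varphi$ elsewhere.

For $0<h\le\lambda^{-2}$, let $\ell=\min(h,1/\theta)$ and $\eta=h(\theta^{-1}+h)$. On the strip $h\le s\le h+\ell$, Proposition \ref{control} gives
\begin{equation}\label{strip}
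m\asymp\eta,\qquad\theta w_x\asymp h/\ell,\qquad\theta m\asymp h^2/\ell .
\end{equation}
Define $\Psi_0$ by $\Psi_0(0)=0$ and the following continuous derivative. It equals $\nu$ on $(-\infty,-h]$, has slope $4\lambda^2$ on $[-h,h]$, falls linearly to $-\lambda$ on $[h,h+\ell]$, and equals $-\lambda$ afterwards. We use three tasks.
\begin{itemize}
\item[(T1).] $Z=\{h\le s\le h+\ell\}$ and $Z'=\{-h\le s\le h+\ell\}$. The action is $-\theta\sgn x$, $\Psi=\Psi_0(b-|x|)$, and $H=C\lambda/\ell$.
\item[(T2).] The same zones, action and $H$, restricted to $x>0$, with
$\Psi=\Psi_0(b-x)+(\lambda-\nu)(-b-x)^+$; or the mirror image of this task.
\item[(T3).] $Z=Z'=\{|x|\le\bar b\}$, where $\bar b=b(T/2)+1$. The action is $\theta\sgn x$, $\Psi(0)=0$, $\Psi_x=-\nu\sgn(x)\min(|x|/\bar b,1)$, and $H=C\lambda^2$.
\end{itemize}
To verify \eqref{barrier} for (T1), note that its left side divided by $\psi$ is
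\[
\tfrac12\Psi_0''+\tfrac12(\Psi_0')^2+(b'+\theta1_{\{s<0\}}+\theta1_Z)\Psi_0'-\lambda^2/4,
\]
plus a positive measure at $x=0$, and that $0\le b'\le C$. For $s<-h$ this is at least $\theta\nu+\nu^2/2-\lambda^2/4\ge0$. For $|s|\le h$ it is at least $(\Psi_0')^2$, since $0\le\Psi_0'\le3\lambda/2$ there. On $Z$ it is at least $(\Psi_0')^2-C\lambda/\ell$, since $\theta,\lambda\le1/\ell$. For $s>h+\ell$ it is at least $\lambda^2/4-C\lambda\ge0$. For (T2) the only changes are a convex kink at $x=-b$ and the region beyond it, where the expression is at least $\theta\nu+\nu^2/2-C\lambda-\lambda^2/4\ge0$. For (T3), use the inequality for $s<-h$ outside $Z$, and $\theta\nu\le\lambda^2$ inside $Z$.

In all three cases
\begin{equation}\label{osc}
\Psi\le1,\qquad\Psi\ge-Cn\lambda^{3/2}\ \text{ for }|x|\le B_n,\qquad x\Psi_x\le0\ \text{ for }|x|\ge B_n .
\end{equation}

\begin{lemma}[Accounts]\label{account}
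Give player $j$ a task and an initial amount $d_j(t_n)\in[0,z]$, and put $\bar d=\Gamma z$. Let $r_j$ be a payment rate that vanishes outside $Z$ and is at least $2H\bar d$ on $Z$. Let $\pi=\pi^{B_n}\pi'$, where $\pi'$ is a continuous martingale with values in $[0,4]$, starting at one, whose $W^i$-integrand vanishes unless $X^i$ is in the zone $Z'$ of player $i$. Then there is a continuous process $d_j\ge0$ with
\[
d\,d_j=-r_j\,dt+d_j\Psi_x\,dW^j+\sum_i\xi_i\,dW^i,\qquad|\xi_i|\le\bar d\,|\partial_i\pi| ,
\]
until it reaches zero. Here $\partial_i\pi$ is the $W^i$-integrand of $\pi$, and the player performs the task until $d_j$ reaches zero. This happens no later than $\pi$ does. Moreover, almost surely,
\[
d_j\le\bar d,\qquad\int r_j\,dt\le\bar d,\qquad d_j(t_{n+1})\le\bar d\,e^{-cL^{1.1}},
\]
where the integral stops when $d_j$ reaches zero.
\end{lemma}

\begin{proof}
The two factors of $\pi$ are orthogonal, so $\pi$ is a martingale bounded by $8$. Put $F=\pi^2\psi(t,X^j)$, and let $F\,dA$ be the finite variation part of $dF$. By \eqref{barrier} and the It\^o--Tanaka formula,
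\[
dA\ge\Big(\Psi_x^21_{Z'}-H1_Z+\frac{(\partial_j\pi)^2}{\pi^2}+2\Psi_x\frac{\partial_j\pi}\pi\Big)dt\ge-H1_Z\,dt .
\]
Indeed, on $Z'$ we complete the square. Outside $Z'$, the last term is nonnegative by \eqref{osc}. Define $d_j=Fy$, where
\[
dy=-\frac{r_j}{F}\,dt-y\,dA,
\]
until $y$ or $\pi$ vanishes. Then $d_j$ has the stated form, with $\xi_i=2\pi\psi y\,\partial_i\pi$. While $d_j\le\bar d$, we have $dy\le-r_j\,dt/(2F)$, so $y$ is nonincreasing. By \eqref{osc}, $F\le64e$ and $128e\,y(t_n)\le\bar d$, because $n\lambda^{3/2}\le L^{0.95}$. It follows that $d_j\le\bar d/2$ throughout, that $2\pi\psi y\le\bar d$, and that $\int r_j\,dt\le2(\sup F)\,y(t_n)\le\bar d$. Finally, $\lambda^2(t_{n+1}-t_n)\ge cL^{1.1}$.
\end{proof}

Below, the controls and the martingales $\pi'$ are explicit functionals of the path between finitely many stopping times. The constructions are made successively between those times, so they are adapted to $X$.

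\begin{lemma}[Paying through the externality]\label{pay}
\leavevmode
\begin{itemize}
\item[(i)] $\cS(\delta)\to\cP(\omega)+\cB(\omega)$, with $\omega=\Lambda(\delta^2+\delta^{3/2}/\vartheta)$.
\item[(ii)] In the two-population game, if $\delta\le\min(1/\vartheta,\vartheta^2/N)$, then
\[
\cS(\delta)\to\cP\big(\Lambda\delta^2+\Lambda\sqrt{N\delta^3}/\vartheta\big)+\cB(\Lambda\delta^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Carry the part in $\cB(\delta^2)$, and write the other part as $N^{-1}\sum_j\varsigma_jd_jK_j$, with $\varsigma_j=\pm1$ and $0\le d_j\le\delta$. Put $\bar d=\Gamma\delta$ and $h=\lambda^2\bar d$. Give player $j$ the version of (T2) with action $\varsigma_j\theta$, and the payment rate $r_j=\theta w_x^j1_Z$. By \eqref{strip}, $r_j\ge2H\bar d$ on $Z$.

While $d_j>0$, let $\sigma_j=C\eta\sgn(X^j)1_Z$; afterwards let $\sigma_j=0$. Take $C$ so large that $\zeta^j_j=\sigma_j$ makes the action satisfy \eqref{IC}. Put $M_j=\int\sigma_j\,dW^j$.

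Divide the players into teams: single players for (i), and the two populations for (ii). In both cases $K_{ij}=0$ within a team. For a team $I$, put $M_I=\sum_{j\in I}M_j$. For its members, apply Lemma \ref{account} with
\[
\pi'=\pi\big[M_I,\sqrt{|I|Q}\,\big],\qquad Q=\Gamma^5\delta^3(\vartheta^{-1}+\delta)/\vartheta .
\]
Define
\[
D=\frac1N\sum_j\varsigma_jd_jK_j+\sum_IM_I\one_I-\sum_je_j\int\rho^j\,dt .
\]
This process has the drift required by \eqref{debt}. The coordinate $D^j$ contains no account of the team of $j$. Hence $\zeta^j_j=\sigma_j$, up to the harmless term from $\pi^{B_n}$, and \eqref{IC} holds.

On $Z$, \eqref{strip} gives $\rho^j=\theta m^j\le Ch\,r_j$ and $\sigma_j^2\le Ch\eta\,r_j/\theta$. Lemma \ref{account} yields
\[
\int\rho^j\,dt\le Ch\bar d\le\Gamma^3\delta^2,\qquad\langle M_j\rangle\le Ch\eta\bar d/\theta<Q .
\]
All members of $I$ stop when their $\pi'$ vanishes, so $|M_I|\le2\sqrt{|I|Q}$. The final accounts are smaller than $\delta^{10}$. Both assertions now follow from \eqref{cube}.
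\end{proof}

The next lemma contains the self-policing mechanism, in part (ii).

\begin{lemma}[Wasting fuel]\label{burn}
Let $\omega\le\delta$ and $1\le k\le N$. Suppose that either
\[
h=1,\quad Q=\omega/\vartheta,\qquad\text{or}\qquad
\Lambda\sqrt\omega\le h\le1/\Lambda,\quad Q=\omega h(\vartheta^{-1}+h)(\vartheta^{-1}+\omega).
\]
Put $z=\omega/h$ in the symmetric game and $z=k\omega/(Nh)$ in the two-population game, and assume $z\le\delta$.
\begin{itemize}
\item[(i)] If $\sqrt{kQ}\le\delta$, then $\cB(\omega,k)\to\cP\big(\Lambda(\omega+z+\sqrt{kQ})\big)+\cB(\delta^{10})$.
\item[(ii)] If $\max(\delta^{10},\Lambda\sqrt Q\log N)\le\omega'\le\omega$, then $\cB(\omega,k)\to\cP\big(\Lambda(\omega+z)\big)+\cB(6\omega',k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Step 1. Each debtor $j$ receives an account $d_j\le\omega$, with payment rate $r_j=\rho^j$. Put $\bar d=\Gamma\omega$. We choose a function $\sigma(t,x)$, supported in $Z'$, such that \eqref{IC} holds whenever
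\begin{equation}\label{robust}
\zeta^j_j=(1+u)\sigma+y\Psi_x,\qquad|u|\le\tfrac12,\quad0\le y\le\bar d .
\end{equation}

If $h=1$, use (T3). On $Z$ we have $\rho\asymp\theta\ge C\lambda^2\bar d$ and $|p|\le C$, so we take $\sigma=-C\sgn x$. Outside $Z$, $m\ge c/\theta\ge2\bar d\nu$.

Otherwise use (T1). On $Z$ we have $\rho\asymp h^2/\ell\ge2H\bar d$. Put $\sigma_0=2\bar d(\nu+8\lambda^2h)$. Let $\sigma\sgn x$ equal $C\eta$ on $Z$, $-\sigma_0$ on $\{0<s<h\}$, and $\sigma_0$ on $\{-h<s<0\}$. On $Z$, the term $\sigma$ dominates both $m$ and $2\bar d\lambda$. On $\{|s|<h\}$, it dominates $\bar d|\Psi_x|$ and reinforces $\varphi$. On $\{s>h+\ell\}$, $m\ge c\eta\ge2\bar d\lambda$. On $\{s<-h\}$, $m\ge ch/\theta\ge2\bar d\nu$. So \eqref{robust} suffices in all cases, with room for the term from $\pi^{B_n}$.

Let $M_j=\int\sigma(t,X^j)\,dW^j$, stopped when $d_j$ reaches zero. In the first case, $\sigma^2\le C\rho/\theta$. In the second, $\sigma^2\le C\eta\rho/\theta+\sigma_0^2$. In both cases $|\beta w_x|\le C\rho/h$. Since $\int\rho^j\le\bar d$ and $\omega\le h$, we obtain
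\begin{equation}\label{qv}
\langle M_j\rangle<\Gamma^3Q,\qquad\int|\beta^jw^j_x|\,dt\le C\bar d/h .
\end{equation}
The accumulated externality $E=-N^{-1}\sum_jK_j\int\beta^jw_x^j\,dt$ therefore lies in $\cP(C\Gamma z)$. For two populations, this uses the equality of the columns $K_j$ within a population.

Step 2. For (i), put $M_0=\sum_jM_j$ and $A=64\bar d+\sqrt{k\Gamma^3Q}$. Use $\pi'=\pi[M_0,A]$ for all accounts, and set
\[
D=\sum_jd_je_j+M_0\one+E .
\]
This has the drift in \eqref{debt}. On $Z'$, the term $\xi_j$ of Lemma \ref{account} is at most $2\bar d\cdot4|\sigma|/A\le|\sigma|/2$, so \eqref{robust} holds. By \eqref{qv}, $|M_0|\le2A$. This proves (i).

Step 3. For (ii), let $R$ be the initial debt. Set aside $R^j\wedge\omega'$, and start the account at $d_j=(R^j-\omega')^+$. Say that player $j$ \emph{overflows} when $|M_j|$ first reaches $\omega'$. Let $\hat M_j$ be $M_j$ stopped at that time, and put $M_0=\sum_j(M_j-\hat M_j)$. Thus a player's reward is her own affair until she overflows, and is shared by everyone afterwards.

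Put $Q_1=(\omega'/(2\log N))^2$, which exceeds $\Gamma^3Q$, and
\[
S_j=\frac4{N^2}\cosh\Big(\frac{\hat M_j}{\sqrt{Q_1}}\Big)\exp\Big(-\frac{\langle\hat M_j\rangle}{2Q_1}\Big).
\]
This martingale starts at $4/N^2$ and is bounded by $4$. By \eqref{qv}, it is at least $1$ after an overflow. Let
\[
k_0=\frac{64\bar d}{\sqrt{Q_1}}\ge1,\qquad\pi_1=1-\frac1{k_0}\sum_j\Big(S_j-\frac4{N^2}\Big),
\]
with $\pi_1$ stopped at zero. Then $\pi_1<2$, and at most $k_0+1$ players overflow before $\pi_1$ vanishes.

Use $\pi'=\pi_1\,\pi[M_0,64\bar d]$ for all accounts. The two factors are driven by disjoint sets of players at each time, so $\pi'$ is a martingale. All activity stops when it vanishes. Hence
\[
\langle M_0\rangle\le(k_0+1)Q_1\le128\,\bar d\sqrt{Q_1}<(64\bar d)^2,\qquad|M_0|\le128\,\bar d .
\]
Set
\[
D=\sum_j\big(R^j\wedge\omega'+\hat M_j+d_j\big)e_j+M_0\one+E .
\]
On $Z'$, each factor of $\pi'$ has $W^j$-integrand at most $|\sigma|/(16\bar d)$, so $|\xi_j|\le|\sigma|/2$ and \eqref{robust} holds. A player with $\hat M_j\neq0$ has $R^j>\omega'$. So the final coefficient of $e_j$ lies in $[0,3\omega']$, and it vanishes if $R^j=0$. This proves (ii).
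\end{proof}

\begin{lemma}[Lotteries]\label{lottery}
If $l\ge1$ is an integer and $l\omega\le\delta$, then $\cB(\omega,k)\to\cB(2l\omega,k/l+2)$.
\end{lemma}

\begin{proof}
All players use $\varphi$. Carry the debt of player 1. Split the other debtors into $l$ groups whose sizes differ by at most one, with debt vectors $R_1,\dots,R_l$. Let $\tilde P$ have density $\pi^{B_n}_{t_{n+1}}$ with respect to the conditional law at $t_n$. This density is a product over the players, so they are independent under $\tilde P$. Partition the range of $X^1_{t_{n+1}}$ into $l$ intervals of equal $\tilde P$-probability. Their conditional probabilities $\Pi^1_t,\dots,\Pi^l_t$ depend only on the path of player 1. The process $l\,\pi^{B_n}\sum_i\Pi^iR_i$ is then a martingale that starts at $\sum_iR_i$. Its first coordinate is zero, and it depends on the other players' noise only through $\pi^{B_n}$. So \eqref{IC} holds. At the end of the stage, at most one group remains.
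\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Main Theorem a)]
Fix an NE and put
\[
\mathsf F(t)=\max_i\sup_{r\ge t}\Big\|\E_r\int_r^T1_{\{\beta^i\ne0\}}\Big\|_\infty .
\]
This function is $1$-Lipschitz and vanishes at $T$. Suppose that $\mathsf F(t_0)\le1/(128\theta^2)$. Below, $t\ge t_0$ and integrals run over $[t,T]$. We have $\E_t\int|\beta^i|^2\le1/32$. Define
\[
\mathsf G=\sup_{t\ge t_0}\Big\|\E_t\int\frac1N\sum_j(1+\theta q^j)1_{\{\beta^j\ne0\}}\Big\|_\infty,\qquad U^i_t=\E_t\int|\zeta^i_i|^2 .
\]
Put $\varepsilon^j=\beta^jw^j_x$, so that $|\varepsilon^j|\le C\theta q^j1_{\{\beta^j\ne0\}}$ and $\E_t\int|\varepsilon^j|\le C$.

We use two elementary inequalities. If $y\ge0$ and $\E_r\int_r^Ty\le A$ for all $r\geq t$, then $\E_t(\int y)^2\le2A\,\E_t\int y$. Also,
\begin{equation}\label{bmo}
\E_t\Big(\int|\beta^i||\zeta^i_i|\Big)^2\le\tfrac18U^i_t .
\end{equation}
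For \eqref{bmo}, let $Y_r=\int_t^r|\beta^i||\zeta^i_i|$. Then $\E_tY_T^2\le2(\E_t\int Y^2|\beta^i|^2)^{1/2}(U^i_t)^{1/2}$, and integration by parts gives $\E_t\int Y^2|\beta^i|^2\le\frac1{32}\E_tY_T^2$.

Let $K_{IJ}$ be the common value of $K_{ij}$ for distinct players $i\in I$, $j\in J$, and let $I(j)$ be the population of $j$. (If $I$ is a single player, put $K_{II}=0$.) For $i\in I$, write $D^i=G^I+R^i$, where
\[
G^I_t=\E_t\int\frac1N\sum_jK_{I\,I(j)}\,\varepsilon^j,\qquad R^i_t=\E_t\int\Big(\rho^i-\frac{K_{II}}N\varepsilon^i\Big).
\]
Let $\Xi^I_j$ be the $W^j$-integrand of $G^I$. By It\^o's isometry and the first inequality,
\[
\sum_j\E_t\int|\Xi^I_j|^2\le C\mathsf G^2 .
\]
By Lemma \ref{char} and \eqref{bmo}, the expected quadratic variation of $R^i$ is at most $\frac14U^i_t+CN^{-2}\E_t\int|\varepsilon^i|$. Consequently
\[
U^i_t\le4\,\E_t\int|\Xi^I_i|^2+CN^{-2}\E_t\int|\varepsilon^i| .
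\]
Since there are at most $n_0$ populations, this gives
\begin{equation}\label{influence}
\frac1N\sum_iU^i_t\le C\Big(\frac{\mathsf G^2}N+\frac{\mathsf G}{N^2}\Big),\qquad \max_iU^i_t\le C\Big(\mathsf G^2+\frac1{N^2}\Big).
\end{equation}

Apply Lemma \ref{occupation} to each player, with $h$ a small multiple of $\mathsf G$, and average. We find $\mathsf G^3\le C\theta^2(\mathsf G^2/N+\mathsf G/N^2)$. Hence $\mathsf G\le C\theta^2/N$, and then $U^i_t\le C\theta^4/N^2$. Apply Lemma \ref{occupation} again, now to a single player and with $h=\theta^2N^{-2/3}$. This gives
\[
\mathsf F(t_0)\le C\theta^2N^{-2/3}.
\]
If $\theta\le cN^{1/6}$ with $c$ small, the right side is at most $1/(256\theta^2)$. By continuity of $\mathsf F$, the estimates therefore hold with $t_0=0$.

It follows that $|D^i_0|\le C\mathsf G+C(U^i_0)^{1/2}\le C\theta^2/N$. By Girsanov's theorem,
\[
\mathcal H(P^\alpha\,|\,\mu_\theta^{\otimes N})=\frac12\sum_i\E\int_0^T|\beta^i|^2\le2\theta^2N\mathsf G\le C\theta^4 .
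\]
Finally, let $\xi=\int\phi\,d(\mu^N-\mu_\theta)$. Hoeffding's inequality gives $\E e^{N\xi^2/C}\le2$ under $\mu_\theta^{\otimes N}$. The entropy inequality then gives $N\E\xi^2\le C(1+\theta^4)$ under $P^\alpha$.
\end{proof}

\begin{proof}[Proof of Main Theorem b) and c)]
Decreasing $a$ only strengthens c), so assume $a\le0.3$. Fix a small $\epsilon_0>0$, and then a much smaller $\epsilon>0$; both may depend on $a$. Then choose $\delta_0$ small and $N$ large. In each of the following ranges of $\delta\le\delta_0$, we show that
\begin{equation}\label{round}
\cS(\delta)\to\cS(\delta^{1+\epsilon})
\end{equation}
after a number of stages bounded independently of $N$, $\theta$ and $\delta$. Whenever $\delta\ge N^{-3}$, we have $\Lambda=N^{o(1)}$.

\emph{Range 1: either game, $\delta\ge\vartheta^{-1/4}$.} Lemma \ref{pay}(i) leads to $\cP(\omega)+\cB(\omega)$ with $\omega=2\Lambda\delta^2$. Apply Lemma \ref{burn}(ii) with $h=1$ and $\omega'=\delta^{5/2}$. This is allowed because $\delta^{3/2}\ge\vartheta^{-3/8}$. The result lies in $\cP(C\Lambda^2\delta^2)+\cB(6\delta^{5/2})$.

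\emph{Range 2: either game, $\vartheta^{-2+\epsilon_0}\le\delta\le\vartheta^{-1/4}$.} Lemma \ref{pay}(i) again gives $\omega=2\Lambda\delta^2$. Take $h=\delta^{1-2\epsilon}$. Then
\[
Q/\omega^2\le\delta^{-4\epsilon}\big(\vartheta^{-2}\delta^{-1}+\vartheta^{-1}+\delta\vartheta^{-1}+\delta^2\big)\le4\delta^{-4\epsilon}\vartheta^{-\epsilon_0}.
\]
So Lemma \ref{burn}(ii) applies with $\omega'=\delta^{2+3\epsilon}$. The result lies in $\cP(C\Lambda^2\delta^{1+2\epsilon})+\cB(6\delta^{2+3\epsilon})$.

\emph{Range 3: two populations, $\vartheta^{-4+\epsilon_0}\le\delta\le\vartheta^{-2+\epsilon_0}$.} Lemma \ref{pay}(i) leads to $\cP(\omega)+\cB(\omega)$ with
\begin{equation}\label{omega}
\omega=2\Lambda\vartheta^{\epsilon_0/2-1}\delta^{3/2}.
\end{equation}
These debts may be too small to police themselves, so we concentrate them on fewer players. Put
\[
\omega_1=\min(\vartheta^{-3},\delta\vartheta^{-\epsilon_0/2}),\qquad h=\vartheta^{2-\epsilon_0/8}\omega_1,\qquad\omega'=\vartheta^{-\epsilon_0/20}\omega_1 .
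\]
Then $\omega\le\omega_1/4$, $h\le1/\vartheta$ and $h^2/\omega_1\ge\vartheta^{\epsilon_0/4}$. The quantity $Q$ of Lemma \ref{burn}, for debts of size $\omega_1$, is at most $4\omega_1^2\vartheta^{-\epsilon_0/8}$.

A lottery takes $\cB(\omega)$ to $\cB(\omega_1,k)$ with $k\le4N\omega/\omega_1+2$. Lemma \ref{burn}(ii) takes this to $\cB(6\omega',k)$, plus a debt in $\cP$. Another lottery restores the size $\omega_1$, and replaces $k$ by at most $Ck\vartheta^{-\epsilon_0/20}+2$. After boundedly many repetitions, $k\le3$. Lemma \ref{burn}(i) then leaves only $\cB(\delta^{10})$, plus a debt in $\cP$. Altogether, the accumulated debt in $\cP$ has radius at most
\[
C\Lambda\Big(\omega_1+\frac\omega h+\frac{\omega_1}{Nh}\Big)\le C\Lambda\,\delta\,\vartheta^{-\epsilon_0/2}\le\delta^{1+\epsilon}.
\]
Here we used
\[
\frac{\omega}{h\delta}\le\vartheta^{2\epsilon_0}\big(\delta^{1/2}+\vartheta^{-3}\delta^{-1/2}\big)\le\vartheta^{-1/2},\qquad
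\frac{\omega_1}{Nh}\le\vartheta^{-4}.
\]
These bounds also verify the condition $z\le\delta$ in Lemma \ref{burn}.

\emph{Range 4: two populations, $\delta\le N^{2a-1-\epsilon_0}$.} Here $N\delta/\vartheta^2\le\delta^{\epsilon_0/2}$, and $h:=\delta^{1-2\epsilon}\le1/\vartheta$. Lemma \ref{pay}(ii) leads to $\cP(2\Lambda\delta^{1+\epsilon_0/4})+\cB(\omega)$ with $\omega=\Lambda\delta^2$. In Lemma \ref{burn}(i) we have $z=\Lambda\delta^{1+2\epsilon}$ and
\[
NQ\le4N\omega h/\vartheta^2\le4\Lambda\delta^{2-2\epsilon+\epsilon_0/2}.
\]
This gives \eqref{round}.

\emph{Range 5: symmetric game, $a>1/4$, $N^{-3}\le\delta\le\vartheta^{-2+\epsilon_0}$.} Lemma \ref{pay}(i) gives $\omega$ as in \eqref{omega}. Take $h=\omega\delta^{-1-2\epsilon}$. Since $\omega\ge\delta^2$, we have $h\ge\Lambda\sqrt\omega$; also $h\le1/\vartheta$. In Lemma \ref{burn}(i), $z=\delta^{1+2\epsilon}$ and
\[
NQ\le4N\omega h/\vartheta^2=16\Lambda^2N\vartheta^{\epsilon_0-4}\delta^{2-2\epsilon}\le\delta^{2+4\epsilon},
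\]
because $N\vartheta^{\epsilon_0-4}$ is a fixed negative power of $N$. This gives \eqref{round}.

\emph{Range 6: symmetric game, $\delta\le N^{-3}$.} The matrix $K^{-1}=(N-1)^{-1}\one\one^\top-\mathrm{Id}$ has norm at most $3$ on $\ell^\infty$, so $\cB(\omega)\subset\cP(3N\omega)$. Lemma \ref{pay}(i) therefore leads to $\cP(CN\Lambda\delta^{3/2})\subset\cP(\delta^{1+\epsilon})$.

\smallskip
For two populations and $a>1/6$, we have $\vartheta^{-4+\epsilon_0}\le N^{2a-1-\epsilon_0}$ when $\epsilon_0$ is small. So Ranges 1--4 cover $(0,\delta_0]$. For the symmetric game and $a>1/4$, Ranges 1, 2, 5 and 6 do so. In these cases let $\delta_1=\delta_0$. In case b), let $\delta_1=N^{2a-1-\epsilon_0}$ and use Range 4 alone.

Start from any $D_0\in\cS(\delta_1)$, and iterate \eqref{round} with $\delta_{l+1}=\delta_l^{1+\epsilon}$. Round $l$ ends by stage $Cl$, while $\log(1/\delta_l)$ grows geometrically. So the restriction $n\le L^{1/20}$ holds throughout if $\delta_0$ is small. If the debt is ever zero, all players use $\varphi$ from then on. Otherwise the position bound for the next stage holds.

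During round $l$ we have $|D|_\infty\le\sqrt{\delta_l}$. Hence $D_t\to0$ as $t\uparrow T/2$. On $[T/2,T]$, set $D=0$ and $\alpha^j=\varphi^j$. The process $D$ is bounded. So is its drift, since players depart from $\varphi$ only in $\{|x|\le\bar b\}$. Its martingale part is therefore a bounded martingale, and $D$ is the debt of the profile $\alpha$. By Lemma \ref{char}, $\alpha$ is an NE with cost $V+D_0$.

For b), note that $-\frac13\delta_1\one\in\cS(\delta_1)$. Taking $\epsilon_0$ smaller than the $\epsilon$ in the statement gives the result.

For c), \eqref{cube} shows that $\cS(\delta_0)$ contains $[-c,c]^N$ with $c=\delta_0^2/2$. Take $D_0=-c\one$. Since $\rho^i\ge0$,
\[
\frac1N\sum_jK_{ij}\Big(\E\int_0^Tg(X^j_t)\,dt-w(0,x_0)\Big)\le-c\qquad\text{for every }i .
\]
In the symmetric game, average over $i$. In the two-population game, add the inequalities for one player of each population. In both cases $\E\int_0^T\int g\,d(\mu^N_t-\mu_{t,\theta})\,dt\le-c$, which gives the bound on $\mathcal W_1$.
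\end{proof}

\section{Conclusion and discussion}

For the separable games studied here, the MFG of bounded velocity describes every exact closed-loop NE as long as $\theta\le cN^{1/6}$. For two populations the exponent cannot be increased, and the error $\theta^2/N$ has the right exponent. Beyond the threshold, some equilibria leave every player better off than the MFG predicts by a fixed amount. This happens although the horizon is finite, the noise is nondegenerate, and the MFG control is optimal against every mean field. A large $\theta$ brings the control problem closer to the singular one, but the population must then be larger than about $\theta^6$ for the MFG to predict the outcome of the game.

Several questions remain. For one symmetric population, we have only shown that convergence holds up to $cN^{1/6}$ and fails beyond $N^{1/4+\epsilon}$. For two populations, we have not described the window between $cN^{1/6}$ and $N^{1/6+\epsilon}$. The equilibria we construct depend on the past, and we do not know whether Markovian equilibria have the same threshold. Finally, our proofs rely on separable costs and on the absence of interaction in the drift. It would be interesting to know whether the exponent $1/6$ also governs general monotone couplings.

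\begin{thebibliography}{99}
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, \emph{Econometrica} 58 (1990).
\bibitem{AS} N. Al-Najjar and R. Smorodinsky, Pivotal players and the characterization of influence, \emph{J. Econom. Theory} 92 (2000).
\bibitem{BSW} V. Bene\v s, L. Shepp and H. Witsenhausen, Some solvable stochastic control problems, \emph{Stochastics} 4 (1980).
\bibitem{BK} J.-P. Benoit and V. Krishna, Finitely repeated games, \emph{Econometrica} 53 (1985).
\bibitem{CGL} H. Cao, X. Guo and J. S. Lee, Approximation of $N$-player stochastic games with singular controls by mean field games, arXiv preprint, 2022.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.
\bibitem{CR} P. Cardaliaguet and C. Rainer, An example of multiple mean field limits in ergodic differential games, arXiv:1907.09785.
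\bibitem{DF} J. Dianetti and G. Ferrari, Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria, \emph{SIAM J. Control Optim.} 58 (2020).
\bibitem{FR} W. Fleming and R. Rishel, \emph{Deterministic and Stochastic Optimal Control}, Springer, 1975.
\bibitem{FH} G. Fu and U. Horst, Mean field games with singular controls, \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin, The folk theorem with imperfect public information, \emph{Econometrica} 62 (1994).
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer, When are nonanonymous players negligible?, \emph{J. Econom. Theory} 79 (1998).
\bibitem{GX} X. Guo and R. Xu, Stochastic games for fuel follower problem: $N$ versus mean field game, \emph{SIAM J. Control Optim.} 57 (2019).
\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier and S. Peng, BSDEs with continuous coefficients and stochastic differential games, in \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364, 1997.
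\bibitem{HM} S. Hamad\`ene and R. Mu, On the bang-bang type Nash equilibrium point for Markovian nonzero-sum stochastic differential game, arXiv:1412.1214.
\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{Karatzas} I. Karatzas, A class of singular stochastic control problems, \emph{Adv. in Appl. Probab.} 15 (1983).
\bibitem{Lacker} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{QZ} B. Qiao and J. Zhang, Set values of dynamic nonzero sum games and set valued Hamiltonians, arXiv:2408.09047.
\bibitem{Sannikov} Y. Sannikov, Games with imperfectly observable actions in continuous time, \emph{Econometrica} 75 (2007).
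\bibitem{SW} T. Sugaya and A. Wolitzky, Repeated games with many players, working paper, 2026.
\bibitem{Wang} S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.
\end{thebibliography}

\end{document}
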